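# The Minimax Regret of Episodic Contextual Pricing with a Binding Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices a perishable stock over $T$ episodes with $H$ customers each. Purchases follow an unknown $d$-dimensional generalized linear conversion model, and the context distributions are unknown and change within an episode. Cheung and Li proved a regret bound of order $H\sqrt T$ against the optimal dynamic policy. We show that when prices are continuous and stock is scarce, the minimax expected regret is $\Theta(dH\log T/\log H)$ for $T\ge(dH)^4$. For fixed $d$, it is $\Theta(H\log(HT)/\log H)$ for every $T$.

The main tool is an entropy inequality. Every policy that comes close to the fluid benchmark must vary its prices, conditionally on the contexts, with total variance at least of order $\log H$ per episode. This variation identifies the price sensitivities at no extra cost. We combine it with a second-order stability bound for the Bellman equation. The long-run lower bound holds with known context distributions, so unlabeled feature data cannot improve the rate.

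## 1 Introduction

Cheung and Li [1] introduced an episodic version of contextual bandits with knapsacks. A decision maker (DM) receives fresh stock in each episode, and the same unknown conversion model governs all episodes. Their leading application is personalized pricing of a perishable product, for which they prove regret $\tilde O(H\sqrt T+d\sqrt{HT}+dH)$. Their benchmark is the optimal dynamic policy, because the usual fluid benchmark lies above the optimum by a gap that is paid again in every episode.

How fast can the DM approach the optimal policy? Without a stock constraint, square-root regret is unavoidable [2, 3, 4]. The optimal price is then a function of the context, so learning how customers respond to other prices requires costly experiments. With limited stock, the optimal price also depends on the random inventory. For one customer type and a fixed season length, den Boer and Zwart [5] showed that the resulting price variation gives regret $O(\log^2T)$.

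It is not clear how much of this effect survives in the model of [1]. As $H$ grows, the optimal prices approach the static fluid prices. Price variation across steps can be confounded with changes in the contexts. The $H$ context distributions must also be learned.

We determine the minimax regret up to a constant factor, jointly in $d$, $H$ and $T$. In particular, **the total regret over any polynomial number of episodes $T\le H^{O(1)}$ is $O(dH)$**, which is the start-up term of the earlier bound. The proof has three parts.

1. A policy that sells almost exactly its stock produces a far more concentrated sales total than any pricing rule that ignores inventory. Comparing the two in relative entropy forces price variance $\Omega(\log H)$.
2. Planning with an estimated model loses only the squared estimation error, with no amplification through the $H$ Bellman steps.
3. The price variance of any policy is limited by its distance from the fluid benchmark. This gives the matching lower bound.

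Thus the fluid gap, an obstacle in [1], also measures the information that an episode supplies for free.

**Related Works.** The closest works are [1] and [5]. We take the episodic model, the benchmark and the idea of planning on separately collected context samples from [1]. Conversion models for bandits with knapsacks are due to Li and Stoltz [6]. The observation that finite inventory causes "endogenous learning" is due to [5]. That paper has no contexts, holds the season length and stock fixed, and leaves the regret between $\log T$ and $\log^2T$.

Our demand model is that of Ban and Keskin [3]. Without inventory, its minimax regret over $n$ customers is $\tilde\Theta(\sqrt{dn})$, even for well-conditioned contexts [4]. The mechanism here therefore differs from exploration through covariate diversity [7]. Our lower bound uses the uninformative-price device of Broder and Rusmevichientong [2].

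The fluid relaxation goes back to Gallego and van Ryzin [8]. Its logarithmic gap under smooth demand is known from Jasin [9] and Wang and Wang [10]. Li and Zheng [11] and Ao, Jiang and Simchi-Levi [12] study constrained pricing and learning in one episode. Learning allocation policies from samples of the arrivals is studied in [13, 14, 15].

**Notation.** Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|y\|_V^2=y^\top Vy$. The positive constants $c,C$ may change from line to line. They depend only on $f,R,\gamma$, defined below, and $c_L$ also depends on $L$. Throughout, $H$ is at least a sufficiently large constant $H_0(f,R,\gamma)$.

## 2 Problem Formulation

### 2.1 Model

**Parameters.** Fix $R\ge2$ and $\gamma\in(0,1/10]$. A context $\theta$ lies in an arbitrary measurable space. It has known features $x(\theta)\in\mathbb R^{d_1}$ and $z(\theta)\in\mathbb R^{d_2}$ of norm at most $R$, and $d=d_1+d_2$. For $\mu=(\alpha,\beta)$, put
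$$w_\mu(\theta)=(\alpha^\top x(\theta),\ \beta^\top z(\theta)),\qquad \phi(\theta,a)=(x(\theta),\,-a\,z(\theta)).$$
The conversion probability at price $a\ge0$ is
$$\rho(\theta,a)=f(\phi(\theta,a)^\top\mu_*).$$
The parameter $\mu_*$ lies in a known compact convex set $\mathcal M$. Every $\mu\in\mathcal M$ satisfies $\|\mu\|\le R$ and $\beta^\top z(\theta)\ge1/R$ for all $\theta$. Hence $w_\mu(\theta)\in\mathcal W:=[-R^2,R^2]\times[1/R,R^2]$. The case $z\equiv1$ is the demand specification in [1, Appendix A.1.1].

**Dynamics.** Episode $t$ starts with an integer stock $B_t$. The stocks are fixed in advance and revealed one at a time. At step $h\in[H]$, the DM sees a fresh context $\theta_{h,t}\sim\Lambda_h$ and posts $A_{h,t}\in[0,\infty]$. The price $\infty$ is the null action, which is compulsory when the remaining stock $b_{h,t}$ is zero.

The DM then observes $Y_{h,t}\sim\mathrm{Bern}(\rho(\theta_{h,t},A_{h,t}))$. A sale earns $A_{h,t}$ and uses one unit. Stock left at the end of the episode perishes. We omit $t$ when discussing one episode.

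**Knowledge on Model.** The DM knows $f,R,\gamma,H,\mathcal M$ and the feature maps. It knows neither $\mu_*$ nor $\Lambda_1,\dots,\Lambda_H$.

**Assumption 2.1.** The link $f:\mathbb R\to(0,1)$ is smooth, $f'>0$, and $f''$ is bounded. The function $\varphi=f/f'$ is nondecreasing, and $\varphi'$ is bounded on $(-\infty,0]$.

The logistic and probit links qualify. Next, let
$$\Sigma_h=\operatorname{diag}\big(\mathbb E_{\Lambda_h}[xx^\top],\ \mathbb E_{\Lambda_h}[zz^\top]\big),\qquad \Sigma=\sum_h\Sigma_h.$$

**Assumption 2.2.** For every $h$,
$$\text{(i) }\ \Sigma_h\preceq\frac{\Sigma}{\gamma\sqrt H},\qquad\quad \text{(ii) }\ \mathbb E_{\Lambda_h}[zz^\top]\succeq\frac\gamma H\sum_k\mathbb E_{\Lambda_k}[zz^\top].$$

Every stationary distribution satisfies both conditions, even if $\Sigma$ is singular. When $z\equiv1$, it suffices that the episode average of $\mathbb E[xx^\top]$ has smallest eigenvalue at least $R^2/(\gamma\sqrt H)$. The individual $\Lambda_h$ are then unrestricted.

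Let $D_0$ be the expected demand in an episode when each customer is offered the price maximizing $a\rho(\theta,a)$. A stock $B$ is *scarce* if $\gamma H\le B\le(1-\gamma)D_0$. *Epoch* $m\ge0$ consists of the episodes $2^m\le t<2^{m+1}$.

**Assumption 2.3.** Every $B_t$ is at least $\gamma H$. Each complete epoch $m$ contains at least $\lfloor\gamma2^m\rfloor$ episodes with scarce stock.

**Objective.** Let $\mathsf{val}(\pi,B)$ be the expected revenue of a one-episode policy $\pi$ from stock $B$, and let $\mathsf{opt}(B)=\max_\pi\mathsf{val}(\pi,B)$. With the convention $\infty\cdot0=0$, we study
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\mathsf{opt}(B_t)-\mathbb E\sum_{h=1}^HA_{h,t}Y_{h,t}\Big).$$
We take expectations because realized revenue fluctuates on the scale $\sqrt T$ even under the optimal policy.

### 2.2 Characterizing the Optimum with Bellman Equations

For $w=(u,v)\in\mathcal W$ and an opportunity cost $\lambda\ge0$, define
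$$g(w,\lambda)=\max_{a\ge0}f(u-va)(a-\lambda).$$
Let $a(w,\lambda)$ be the maximizer and $q(w,\lambda)$ its sale probability. The loss from another price is
$$\ell(a;w,\lambda)=g(w,\lambda)-f(u-va)(a-\lambda),\qquad \ell(\infty;w,\lambda)=g(w,\lambda).$$

Call $(G_h)_{h\in[H]}$ *admissible* if $G_h=\int g(w,\cdot)\,\nu_h(dw)$ for probability measures $\nu_h$ on $\mathcal W$. Put $q_h=-G_h'$ and $n_h=H+2-h$. The associated value functions satisfy $U_{H+1}=0$ and
$$U_h(b)=U_{h+1}(b)+G_h(\Delta_{h+1}(b)),\qquad \Delta_h(b)=U_h(b)-U_h(b-1).\tag{1}$$
We use the conventions $\Delta_h(0)=\infty$ and $G_h(\infty)=q_h(\infty)=0$.

For the true model, $\nu_h$ is the law of $w_h:=w_{\mu_*}(\theta_h)$, and $\mathsf{opt}(B)=U_1(B)$. Telescoping (1) gives
$$\mathsf{opt}(B)-\mathsf{val}(\pi,B)=\sum_h\mathbb E\big[\ell(A_h;w_h,\Delta_{h+1}(b_h))\,\mathbf 1(b_h\ge1)\big].\tag{2}$$

The fluid value, in dual form, is $\bar U_h(b)=\inf_{\lambda\ge0}\{\lambda b+\sum_{k\ge h}G_k(\lambda)\}$. For real $b>0$, the infimum is attained at $\lambda_h(b)$, the least $\lambda\ge0$ with $\sum_{k\ge h}q_k(\lambda)\le b$. Moreover, $\bar U_h(b)=\int_0^b\lambda_h(s)\,ds$.

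Write $\mathsf{UB}(B)=\bar U_1(B)$ and $\lambda^*=\lambda_1(B)$. The *fluid price* is $a^*(\theta)=a(w_{\mu_*}(\theta),\lambda^*)$. Every policy satisfies
$$\mathsf{UB}(B)-\mathsf{val}(\pi,B)=\lambda^*\,\mathbb E\,b_{H+1}+\sum_h\mathbb E\,\ell(A_h;w_h,\lambda^*).\tag{3}$$

## 3 Online Algorithms

### 3.1 Algorithm Design

Given $\hat\mu\in\mathcal M$ and $M$ context arrays $(\theta_{h,s})_{h\in[H]}$, solve (1) with
$$\hat G_h=\frac1M\sum_sg(w_{\hat\mu}(\theta_{h,s}),\cdot).$$
The *plug-in policy* posts $a(w_{\hat\mu}(\theta_h),\hat\Delta_{h+1}(b_h))$ whenever $b_h\ge1$.

For estimation, we discard prices above a constant $\bar a$. To specify it, let $\bar\lambda$ be the least $\lambda\ge0$ with $\max_wq(w,\lambda)\le\gamma$. Set $\tilde a=1+\max_wa(w,\bar\lambda)$ and $\bar a=\max_wa(w,\tilde a)$.

> **Algorithm 1 (Probe-Then-DP).** In epoch $m=0,1,\dots$, set
> $$k_m=\Big\lceil\frac{d\log(2^mH)}{\gamma\log H}\Big\rceil.$$
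>
> 1. **Probe.** Run probing episodes until their total number since the start reaches $k_m$, or the epoch ends. A probing episode selects the next $\lceil\gamma H\rceil$ steps of $[H]$ in cyclic order. It posts independent uniform prices from $\{0,1\}$ at those steps and takes the null action elsewhere.
> 2. **Plan.** In the remaining episodes, run the plug-in policy built from $\hat\mu_{m-2}$ and the $2^{m-1}$ context arrays of epoch $m-1$.
> 3. **Estimate.** At the end of the epoch, collect all probes so far and this epoch's other observations with $A\le\bar a$. With $F'=f$, let $\hat\mu_m$ minimize $\sum[F(\phi^\top\mu)-Y\phi^\top\mu]$ on these data over $\mu\in\mathcal M$.

Since $k_0\ge10$, Step 2 is not reached before epoch 3. Its two-epoch delay makes the estimate independent of the planning contexts. Each epoch requires one convex minimization and one dynamic program with $O(H^2)$ states.

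### 3.2 Main Results

**Theorem 3.1.** Under Assumptions 2.1–2.3, Algorithm 1 satisfies, for every $T\ge1$,
$$\mathrm{Reg}(T)\le C\,dH\,\frac{\log(HT)}{\log H}.$$

**Theorem 3.2.** Let $f$ be logistic, $d\ge3$ and $B_t=\lceil H/10\rceil$. For each statement below, there is a family of instances satisfying Assumptions 2.1–2.3 such that every algorithm incurs the stated regret on some member.

(a) If $T\ge(dH)^4$, then $\mathrm{Reg}(T)\ge c\,dH\log T/\log H$. The context distribution is stationary and known. For $d=3$, the family has $z\equiv1$.

(b) For every $T\ge1$, $\mathrm{Reg}(T)\ge cH$. Here $z\equiv1$ and $\rho$ is known.

Together, the theorems give the two minimax rates in the abstract. The table compares them with earlier bounds, suppressing link constants.

| Setting | Regret | Reference |
|---|---|---|
| Finite price menu, arbitrary stocks | $\tilde O(H\sqrt T+d\sqrt{HT}+dH)$ | [1] |
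| No stock constraint, i.i.d. contexts | $\tilde\Theta(\sqrt{dHT})$ | [4] |
| No contexts, fixed season length and stock | $O(\log^2T)$ and $\Omega(\log T)$ | [5] |
| Scarce stock, unknown non-stationary contexts, $T\ge(dH)^4$ | $\Theta(dH\log T/\log H)$ | This paper |

Our scope is narrower than that of [1]. We use continuous prices, unit consumption and one arrival per step, and Assumption 2.1 excludes the linear link. The theorems do not cover the auction and procurement applications of [1], or multiple resources. The optimality of the factor $d$ uses personalized price sensitivities.

### 3.3 A High Level View on the Proof of Theorem 3.1

The statements in this section are proved in Appendix B. We first need regularity of the Bellman equation, including its empirical version.

**Lemma 3.3.** Every admissible sequence has the following properties for integers $b\ge1$.

(a) $0\le\Delta_{h+1}(b)\le\Delta_h(b)\le\Delta_{h+1}(b-1)$. Also, $\Delta_h(b)$ is nonincreasing in $b$ and at most $Cn_h/b$.

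(b) If $b\ge2$, then $D_h(b):=\Delta_h(b-1)-\Delta_h(b)\le C/b$.

(c) $0\le\bar U_h(b)-U_h(b)\le C(1+\log b)$.

(d) If $\Delta_h(b)\le L$, then $b\ge c_Ln_h$.

These bounds give a second-order guarantee for planning with estimates.

**Lemma 3.4.** Fix $\hat\mu\in\mathcal M$, and let $\pi$ be its plug-in policy with $M$ independent arrays from $\prod_h\Lambda_h$. For $s\ge1$, with probability at least $1-2He^{-s}$,
$$\max_{B\ge\gamma H}\big[\mathsf{opt}(B)-\mathsf{val}(\pi,B)\big]\le C\|\hat\mu-\mu_*\|_\Sigma^2+\frac{Cs\sqrt H}{M}.$$

The next theorem is the source of the free information. It applies to every policy and does not use Assumption 2.2.

**Theorem 3.5.** Let $B$ be scarce, let $\pi$ be any policy, and put $\Gamma=\mathsf{UB}(B)-\mathsf{val}(\pi,B)$. For all measurable real functions $p_1,\dots,p_H$ of the context,
$$\sum_h\mathbb E\big[(A_h-p_h(\theta_h))^2\,\mathbf 1(|A_h-a^*(\theta_h)|\le1)\big]\ \ge\ c\log\frac{\sqrt H}{1+\Gamma}-C.$$

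Because the $p_h$ are arbitrary, this variation cannot be explained by the step or the context. The indicator excludes stock-outs and extreme prices.

**Corollary 3.6.** If $\pi$ is a plug-in policy, $B$ is scarce and $\Gamma\le H^{1/4}$, then
$$\sum_h\mathbb E\big[\phi(\theta_h,A_h)\phi(\theta_h,A_h)^\top\mathbf 1(A_h\le\bar a)\big]\succeq c\,\frac{\log H}{H}\,\Sigma.$$

The probes bring the policy within reach of this corollary. The ordinary selling episodes then drive the estimation error to zero. Let $\bar k=k_{\lfloor\log_2T\rfloor}$, and let $m_0$ be the least integer with $\gamma2^{m_0}\ge4\bar k$.

**Lemma 3.7.** For each complete epoch $m\ge m_0+2$, put $y_m=2^m\log H/H$. Then
$$\mathbb E\|\hat\mu_m-\mu_*\|_\Sigma^2\le Cd\big(y_m^{-1}+e^{-cy_m}\log H\big).$$

*Proof of Theorem 3.1.* An episode has regret at most $CH$. The probing episodes and the epochs up to $m_0+3$ therefore cost at most $CH\bar k$, which is within the claimed bound.

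For $m\ge m_0+2$, integrate the tail bound of Lemma 3.4 and apply Lemma 3.7. The non-probing episodes of epoch $m+2$ cost at most
$$C2^m\,\mathbb E\|\hat\mu_m-\mu_*\|_\Sigma^2+C\sqrt H\log H\ \le\ \frac{CdH}{\log H}+CdH\,y_me^{-cy_m}.$$
There are at most $1+\log_2T$ epochs. Since $y_{m+1}=2y_m$, we have $\sum_my_me^{-cy_m}\le C$. Summing proves the theorem. ∎

### 3.4 Limits of Unlabeled Feature Data

In [1], a large prior sample of unlabeled contexts improves the leading term of the pricing bound. The distribution in Theorem 3.2(a) is known, so an algorithm can generate such a sample itself.

**Corollary 3.8.** In the setting of Theorem 3.2(a), the minimax regret is $\Theta(dH\log T/\log H)$ for every number of prior unlabeled arrays, including zero.

## Appendix A. Supplemental Facts on One Pricing Decision

For $w=(u,v)\in\mathcal W$, put $\zeta_w(a)=a-\varphi(u-va)/v$. On $a\ge0$,
$$\partial_a\big[f(u-va)(a-\lambda)\big]=vf'(u-va)(\lambda-\zeta_w(a)),\qquad 1\le\zeta_w'=1+\varphi'\le C.\tag{4}$$
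Since $\zeta_w(0)<0$, we get $a(w,\lambda)=\zeta_w^{-1}(\lambda)$. Thus $a,q,g$ are smooth in $(w,\lambda)$. Direct calculation gives
$$\partial_\lambda g=-q,\qquad g=\frac{q\varphi}v,\qquad \nabla_wg=\frac qv(1,-a),\qquad \partial_\lambda\log q=-\frac{v}{\varphi(1+\varphi')}.$$
For a constant $\kappa>0$, we obtain the following facts.

- **(F1)** $\lambda<a(w,\lambda)\le\lambda+C$, $\ c\le\partial_\lambda a\le1$, and $\|\nabla_wa\|\le C(1+\lambda)$.
- **(F2)** $q\le1-c$, $\ |\partial_\lambda q|+\|\nabla_wg\|\le C$, and $g\le Ce^{-\kappa\lambda}$. Also, $q(w,\lambda+s)\le e^{-\kappa s}q(w,\lambda)$ for $s\ge0$, and $q\ge c_L$ for $\lambda\le L$.
- **(F3)** If $L\ge1$ and $\lambda,\hat\lambda\le L$, then $\ell(a(\hat w,\hat\lambda);w,\lambda)\le CL^3(\|\hat w-w\|^2+|\hat\lambda-\lambda|^2)$.
- **(F4)** If $\lambda\le L$, then $\ell(a;w,\lambda)\ge c_L[1\wedge(a-a(w,\lambda))^2]$ for all $a\in[0,\infty]$.
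- **(F5)** If $a\le L$, then $\ell(a;w,\lambda)\ge c_L[1\wedge(\zeta_w(a)-\lambda)^2]$ for all $\lambda\ge0$.

Fact (F3) follows from (F1) and Taylor's theorem, since $|\partial_a^2\ell|\le C(1+|a-\lambda|)$. For (F4), integrate (4) from $a(w,\lambda)$ towards $a$ over a distance at most one. For (F5), integrate from $a$ towards $a(w,\lambda)$ over the distance $c(1\wedge|\zeta_w(a)-\lambda|)$.

If $B$ is scarce, then $\lambda^*\le\bar\lambda$. Also $\lambda^*\ge c$, because $q$ is Lipschitz and $\sum_h(q_h(0)-q_h(\lambda^*))\ge\gamma D_0\ge cH$. Hence (3) and (F4) give, for every policy,
$$\mathbb E\,b_{H+1}+\sum_h\mathbb E\big[1\wedge(A_h-a^*(\theta_h))^2\big]\le C\big(\mathsf{UB}(B)-\mathsf{val}(\pi,B)\big).\tag{5}$$

## Appendix B. Proofs

Besides standard scalar inequalities, we use two published tools.

**Proposition B.1.**

(a) [16, Theorem 1] Let $\phi_i\in\mathbb R^d$ be predictable and let $\eta_i\in[-1,1]$ be martingale differences. Put $V=\sum_i\phi_i\phi_i^\top$ and $\xi=\sum_i\eta_i\phi_i$. With probability at least $1-e^{-s}$,
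$$\|\xi\|_{(I+V)^{-1}}^2\le\log\det(I+V)+2s.$$

(b) Let $X_i$ be adapted $d\times d$ matrices with $0\preceq X_i\preceq S$ for a fixed $S$. With probability at least $1-de^{-s}$,
$$\sum_iX_i\succeq\tfrac12\sum_i\mathbb E_{i-1}X_i-sS.$$

Part (b) follows from [17], which shows that $\operatorname{tr}\exp\sum_i(Z_i-\log\mathbb E_{i-1}e^{Z_i})$ is a supermartingale for bounded adapted symmetric $Z_i$. Restrict to the range of $S$, normalize $S=I$, and take $Z_i=-X_i$. Then use $\log\mathbb E_{i-1}e^{-X_i}\preceq-\frac12\mathbb E_{i-1}X_i$ and Markov's inequality.

### B.1 Proof of Lemma 3.3

Equation (1) gives
$$\Delta_h(b)=\Delta_{h+1}(b)+\int_{\Delta_{h+1}(b)}^{\Delta_{h+1}(b-1)}q_h(\lambda)\,d\lambda.\tag{6}$$

**(a)** The ordering and monotonicity follow by backward induction, since $0\le q_h\le1$. Concavity gives $\Delta_h(b)\le U_h(b)/b\le Cn_h/b$.

**(b)** This is a discrete analogue of Oleinik's one-sided estimate for conservation laws. We prove $D_h(b)\le2/(\kappa b)$ by backward induction. Put $p=q_h(\Delta_{h+1}(b-1))$ and $D_{h+1}(1)=\infty$. By (6) and (F2),
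$$D_h(b)\le(1-p)D_{h+1}(b)+\frac p\kappa\big(1-e^{-\kappa D_{h+1}(b-1)}\big).$$
The last bracket is at most $2/b$. This is clear for $b=2$. For $b\ge3$, use $1-e^{-s}\le2s/(2+s)$ at $s=2/(b-1)$.

**(c)** The inequality $U_h\le\bar U_h$ follows from (3), applied from step $h$. For the other direction, we use the re-solving policy to prove
$$U_h(b)\ge\bar U_h(b)-\kappa^{-1}\sum_{j\le b}j^{-1}.$$
Let $\lambda=\lambda_h(b)$ and $p=q_h(\lambda)$. Convexity of $G_h$ and the fluid optimality condition give, respectively,
$$\begin{aligned}U_h(b)&\ge G_h(\lambda)+p\lambda+(1-p)U_{h+1}(b)+pU_{h+1}(b-1),\\ \bar U_h(b)&=G_h(\lambda)+p\lambda+\bar U_{h+1}(b-p).\end{aligned}$$
By concavity, $\bar U_{h+1}(b-p)\le\bar U_{h+1}(b)-p\lambda_{h+1}(b)$. By (F2), $\lambda_{h+1}(s)-\lambda_{h+1}(b)\le\kappa^{-1}\log(b/s)$ for $0<s\le b$. Therefore
$$\bar U_{h+1}(b-p)-(1-p)\bar U_{h+1}(b)-p\bar U_{h+1}(b-1)\le\frac p\kappa\int_{b-1}^b\log\frac bs\,ds\le\frac p{\kappa b}.$$
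This completes the backward induction.

**(d)** Concavity and (c) give
$$\Delta_h(b)\ge\frac{U_h(2b)-U_h(b)}b\ge\lambda_h(2b)-C.$$
Thus $\Delta_h(b)\le L$ implies $2b\ge\sum_{k\ge h}q_k(L+C)\ge c_L(n_h-1)$. Since $b\ge1$, the claim follows. ∎

### B.2 Proof of Lemma 3.4

In the next two lemmas, constants may also depend on $L$. For $b\ge2$, (6) gives
$$\Delta_k(b)=\lambda+q_k(\lambda)D+O(D^2),\qquad\text{where }\lambda=\Delta_{k+1}(b),\ D=D_{k+1}(b).\tag{7}$$
The opportunity cost is therefore nearly a martingale under the optimal policy. We first show that it can become large only near the end of an episode.

**Lemma B.2.** Fix an admissible sequence and a stock process started at $(h,b_h)$ with $\Delta_h(b_h)\le L-1$. Let $\sigma$ be the first $k\le H+1$ with $\Delta_k(b_k)>L$. If there is none, set $\sigma=H+2$, so that $n_\sigma=0$.

Suppose that, for $k<\sigma$, the conditional sale probability differs from $q_k(\Delta_{k+1}(b_k))$ by at most a deterministic number $e_k$. Then
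$$\Pr(n_\sigma\ge j)\le e^{-cj}\qquad\text{for }j\ge C\Big(1+\sum_ke_k^2\Big).$$

*Proof.* If $k<\sigma$ and $n_k>j$, Lemma 3.3 gives $b_k\ge cn_k\ge2$ and $D_{k+1}(b_k)\le C/n_k$. By (7), the increment of $\Delta_k(b_k)$ has magnitude at most $C/n_k$ and conditional mean at most $C(e_k/n_k+n_k^{-2})$. These bounds on the means sum to at most
$$C\Big(j^{-1}\sum_ke_k^2\Big)^{1/2}+C/j\le1/2.$$
To cross $L$, the martingale part must therefore rise by $1/2$. Apply the maximal Azuma–Hoeffding inequality, using $\sum_{n>j}n^{-2}\le1/j$. ∎

The next lemma shows that opportunity costs respond mainly to the *average* model error over the remaining steps.

**Lemma B.3.** For each $L$, there is a constant $L'\ge1$ with the following property. For two admissible sequences, put $\Psi_k=\hat G_k-G_k$ and $W_h=\sum_{k\ge h}\Psi_k$. Define
$$\|\Psi\|_*=\sup_{[0,\infty)}|\Psi|+\sup_{[0,L']}(|\Psi'|+|\Psi''|),\qquad \epsilon=\max_k\|\Psi_k\|_*.$$
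Then $|\hat\Delta_h(b)-\Delta_h(b)|\le2n_h\epsilon$ for all $b\ge1$. If $\Delta_h(b)\le L$, then also
$$|\hat\Delta_h(b)-\Delta_h(b)|\le C\frac{\|W_h\|_*}{n_h}+C\epsilon\,\frac{\log(2n_h)}{n_h^{1/3}}.\tag{8}$$

*Proof.* The sequence $G+s\Psi$ is admissible for $s\in[0,1]$. We work with its value functions and write a dot for $d/ds$. It suffices to bound $|\dot\Delta_h(b)|$ uniformly in $s$.

Let $(b_k)$ be the chain that sells with probability $q_k(\Delta_{k+1}(b_k))$ in this interpolated model. Differentiating (1) gives
$$\dot U_k(b_k)=\Psi_k(\Delta_{k+1}(b_k))+\mathbb E[\dot U_{k+1}(b_{k+1})\mid b_k].\tag{9}$$
Hence $|\dot U_k|\le n_k\epsilon$. This proves the first claim, and also (8) when $n:=n_h$ is bounded.

Now let $n$ be large. The hypothesis gives $b\ge c_Ln$. By Lemma 3.3(a), there is a constant $L_1$ such that $\Delta_k(b')\le L_1$ for all $s$, all $k\ge h$ and all $b'\ge c_Ln/2$. Set $L'=L_1+1+1/\kappa$.

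*Step 1: an approximation of $\dot U$.* Define
$$\chi_k(b')=\dot U_k(b')-W_k(\Delta_k(b')).$$
Then $|\chi_k|\le2n_k\epsilon$ and $\chi_{H+1}=0$. Suppose $\Delta_k(b')\le L_1+1$ and $b'\ge2$. Use the notation of (7) at $b'$, with $p=q_k(\lambda)$. By (9),
$$\begin{aligned}\chi_k(b')-\mathbb E[\chi_{k+1}(b_{k+1})\mid b_k=b']={}&\Psi_k(\lambda)-\Psi_k(\Delta_k(b'))\\&+(1-p)W_{k+1}(\lambda)+pW_{k+1}(\lambda+D)-W_{k+1}(\Delta_k(b')).\end{aligned}$$
All arguments lie in $[0,L']$. By (7), the first-order terms in $W_{k+1}$ cancel. The expression is thus $O(\epsilon D+n_k\epsilon D^2)=O(\epsilon/n_k)$. If $b'=1$, the same bound holds because $n_k\le C$ by Lemma 3.3(d).

Start from a state with $\Delta_k(b')\le L_1$, and sum this bound until the opportunity cost exceeds $L_1+1$. Lemma B.2, with all $e_k=0$, gives $\mathbb En_\sigma\le C$. Consequently,
$$|\chi_k(b')|\le C\epsilon\log(2n_k)+2\epsilon\,\mathbb En_\sigma\le C\epsilon\log(2n_k).\tag{10}$$

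*Step 2: comparing adjacent stocks.* Run chains from $b$ and $b-1$ for $K=\lceil n^{2/3}\rceil$ steps. Both retain at least $c_Ln/2$ units. Their sale probabilities lie in $[c,1-c]$ and are nondecreasing in the stock.

Their final laws have total variation distance at most $C/\sqrt K$, by the following standard coupling. Run the chains independently until they meet. Their difference $S$ is a nonnegative supermartingale starting at one, with increments in $\{-1,0,1\}$. While $S>0$, each increment has conditional second moment at least $c$.

With $Q=\lceil\sqrt K\rceil$, the probability that $S$ reaches $Q$ is at most $1/Q$. While $0<S<Q$, the nonnegative quantity $S(2Q-S)$ has drift at most $-c$. The probability of staying in this interval for $K$ steps is therefore at most $CQ/K$. This proves the total variation bound.

Iterating (9) gives
$$\dot U_h(b)=\mathbb E\Big[\sum_{k=h}^{h+K-1}\Psi_k(\Delta_{k+1}(b_k))+W_{h+K}(\Delta_{h+K}(b_{h+K}))\Big]+\mathbb E\,\chi_{h+K}(b_{h+K}).$$
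Subtract the same identity at $b-1$. For the first expectation, drive the chains by common uniform variables. Their stocks then differ by at most one, and their opportunity costs by at most $C/n$. For the second, use (10) and the total variation bound. We obtain
$$|\dot\Delta_h(b)|\le\frac{C(K\epsilon+\|W_{h+K}\|_*)}n+\frac{C\epsilon\log(2n)}{\sqrt K}.$$
Since $\|W_{h+K}\|_*\le\|W_h\|_*+K\epsilon$, this proves (8). ∎

*Proof of Lemma 3.4.* Let $G$ be the true sequence and $\hat G$ the plug-in sequence. Choose a constant $L$ with $\Delta_1(B)\le L-1$ for all $B\ge\gamma H$. Put $\delta_h=\|\hat\mu-\mu_*\|_{\Sigma_h}$ and
$$Z=\sum_h\delta_h^2+\sum_h\frac{\|W_h\|_*^2}{n_h^2}+\sqrt H\,\epsilon^2.$$
We first show that, for fixed samples, the policy loses at most $CZ$.

Define $\sigma$ as in Lemma B.2. Before $\sigma$, both the true and the estimated opportunity costs are bounded, by Lemma 3.3(a,d). Let $e_k$ be a large constant times the sum of $\delta_k$ and the right side of (8) at step $k+1$. Then $\sum_ke_k^2\le CZ$. By (F1), the hypothesis of Lemma B.2 holds. By (F3), the terms of (2) before $\sigma$ sum to at most $CZ$.

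The conditional loss from $\sigma$ onwards is at most the remaining optimal value, and hence at most $Cn_\sigma$. On these steps, both opportunity costs are at most $Cn_\sigma$ while stock remains. So (F3) and the first claim of Lemma B.3 also bound this loss by
$$\sum_{k\ge\sigma}Cn_\sigma^3(\delta_k^2+n_\sigma^2\epsilon^2)\le Cn_\sigma^6Z.$$
If $Z\ge1$, Lemma B.2 gives $\mathbb En_\sigma\le CZ$. If $Z<1$, it gives $\mathbb En_\sigma^6\le C$. The total loss is at most $CZ$ in both cases.

It remains to bound $Z$. Split $\Psi_h$ into its mean and its centered part. By Appendix A, the mean has norm at most $C\delta_h$. Hardy's inequality and Assumption 2.2(i) give
$$\sum_h\Big(\frac1{n_h}\sum_{k\ge h}\delta_k\Big)^2\le4\sum_h\delta_h^2,\qquad \sqrt H\max_h\delta_h^2\le C\sum_h\delta_h^2.$$
The means therefore contribute at most $C\|\hat\mu-\mu_*\|_\Sigma^2$.

Let $\Xi$ be the sum of the centered parts over any $n$ steps. Since $\Xi(\infty)=0$,
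$$\|\Xi\|_*\le C\int_0^\infty|\Xi'|+C\int_0^{L'}(|\Xi''|+|\Xi'''|).$$
Bound the mean of each integrand by the corresponding standard deviation, using $q\le e^{-\kappa\lambda}$ for the first. This gives $\mathbb E\|\Xi\|_*\le C\sqrt{n/M}$. Changing one sample changes the norm by at most $C/M$. McDiarmid's inequality then gives $\|\Xi\|_*^2\le Csn/M$ with probability at least $1-e^{-s}$.

Take a union bound over the $H$ individual steps and the $H$ tail sums. The centered parts contribute at most $Cs(\log H+\sqrt H)/M$ to $Z$. ∎

### B.3 Proof of Theorem 3.5

Call step $h$ *good* if $|A_h-a^*(\theta_h)|\le1$. Clipping $p_h$ to $[\max\{0,a^*-1\},\,a^*+1]$ can only decrease the left side of the theorem. We therefore assume that it lies in this interval.

Define auxiliary outcomes as follows. On a good step, set $Y_h'=Y_h$. On any other step, draw a fresh $Y_h'\sim\mathrm{Bern}(\rho(\theta_h,p_h(\theta_h)))$, without affecting the policy. Let $\mathbb P$ be the law of $(\theta_h,Y_h')_{h\in[H]}$. Let $\mathbb Q$ be the law of contexts and outcomes when the prices $p_h(\theta_h)$ are posted with unlimited stock.

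All conversion probabilities involved lie in $[c,1-c]$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sum_h\mathbb E\big[(A_h-p_h(\theta_h))^2\,\mathbf 1(h\text{ is good})\big].$$

Since $\sum_hY_h=B-b_{H+1}$, inequality (5) gives $\mathbb E|\sum_hY_h'-B|\le C\Gamma$. For a suitable constant, the event
$$\mathcal E=\Big\{\Big|\sum_hY_h'-B\Big|\le C(1+\Gamma)\Big\}$$
thus has $\mathbb P(\mathcal E)\ge1/2$.

Under $\mathbb Q$, the outcomes are independent Bernoulli variables with means in $[c,1-c]$. The characteristic function of their sum has modulus at most $e^{-cHs^2}$ for $|s|\le\pi$. By Fourier inversion, every atom of the sum is at most $C/\sqrt H$. Hence $\mathbb Q(\mathcal E)\le C(1+\Gamma)/\sqrt H$.

Finally, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac12\log(1/\mathbb Q(\mathcal E))-\log2$. Combining the bounds proves the theorem. ∎

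### B.4 Proof of Corollary 3.6

Let $\hat\lambda_h=\hat\Delta_{h+1}(b_h)$ and $\mathcal E_h=\{\hat\lambda_h\le\tilde a\}$. Both are independent of $\theta_h$. By (F1), $\mathcal E_h$ holds on every good step, and $A_h\le\bar a$ on $\mathcal E_h$. Put
$$s_h^2=\min_{p\in\mathbb R}\mathbb E[(\hat\lambda_h-p)^2\mathbf 1(\mathcal E_h)].$$
A variance is half the mean squared difference of two independent copies. Since $c\le\partial_\lambda a\le1$, every fixed $\theta$ satisfies
$$cs_h^2\le\min_p\mathbb E\big[(a(w_{\hat\mu}(\theta),\hat\lambda_h)-p)^2\mathbf 1(\mathcal E_h)\big]\le s_h^2.\tag{11}$$
Apply Theorem 3.5 with the minimizers as $p_h(\theta)$. It gives $\sum_hs_h^2\ge c\log H$.

Fix any vector $(\alpha,\beta)$, and write $u=\alpha^\top x$ and $v=\beta^\top z$. By (11) and Assumption 2.2(ii),
$$\mathcal I:=\sum_h\mathbb E[(u(\theta_h)-A_hv(\theta_h))^2\mathbf 1(\mathcal E_h)]\ge c\sum_hs_h^2\,\mathbb E_{\Lambda_h}v^2\ge c\frac{\log H}H\sum_h\mathbb E_{\Lambda_h}v^2.$$
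By (5), $\sum_h\Pr(\mathcal E_h^c)\le CH^{1/4}$. For large $H$, Assumption 2.2(i) therefore gives
$$\frac12\sum_h\mathbb E_{\Lambda_h}u^2\le\sum_h\Pr(\mathcal E_h)\,\mathbb E_{\Lambda_h}u^2\le2\mathcal I+2\bar a^2\sum_h\mathbb E_{\Lambda_h}v^2.$$
Together, these bounds yield $\mathcal I\ge c(\log H/H)\|(\alpha,\beta)\|_\Sigma^2$. ∎

### B.5 Proof of Lemma 3.7

Fix a complete epoch $m\ge m_0$. Put $N=2^m$ and $\delta=\hat\mu_m-\mu_*$. Over its estimation data, let $V=\sum\phi\phi^\top$ and $\xi=\sum(Y-\rho)\phi$. Write $V=V^0+V^1$ and $\xi=\xi^0+\xi^1$, where the superscript $0$ denotes the probes.

The features and parameters are bounded, so $F''\ge c$ on the relevant range. Optimality of $\hat\mu_m$ gives
$$\|\delta\|_V^2\le C\xi^\top\delta.\tag{12}$$
Also, $\|\delta\|\le C$ and $\|\delta\|_\Sigma^2\le CH$ always hold.

*Step 1: a coarse bound.* The probing schedule is deterministic, and each step has been probed at least $\lfloor\gamma k_m\rfloor$ times. Since $u^2+(u-v)^2\ge c(u^2+v^2)$,
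$$\bar V^0:=\mathbb EV^0\succeq ck_m\Sigma.$$
Use Proposition B.1(a) with (12), and Proposition B.1(b) for the probes. With probability at least $1-2(HN)^{-2}$,
$$\|\delta\|_V^2\le Cd\log(HN),\qquad V\succeq ck_m\Sigma-C\log(dHN)\,I.$$
On this event, the choice of $k_m$ gives
$$\|\delta\|_\Sigma^2\le C\log H.\tag{13}$$
If $N<\sqrt H$, then $y_m^{-1}\ge\sqrt H/\log H$, and (13) already implies the lemma.

*Step 2: information from selling.* Now let $m\ge m_0+2$ and $N\ge\sqrt H$. Combine (13) for epoch $m-2$, Lemma 3.4 with $s=C\log(HN)$, and Lemma 3.3(c). Except with probability $C(HN)^{-2}$, the policy of epoch $m$ has $\Gamma\le C\log H\le H^{1/4}$ at every scarce stock. This event is determined by the history $\mathcal F$ before the epoch.

The epoch has at least $\gamma N/2$ non-probing episodes with scarce stock. On the event just described, Corollary 3.6 gives
$$\bar V^1:=\mathbb E[V^1\mid\mathcal F]\succeq cy_m\Sigma.$$
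Form $\tilde V^1$ by replacing each step's contribution to $V^1$ with its conditional expectation just before the context is drawn. Given $\mathcal F$, the episodes contribute independent matrices to $\tilde V^1$, each between $0$ and $C\Sigma$. Their total mean is $\bar V^1$. By Proposition B.1(b), $\tilde V^1\succeq\bar V^1/4$ except with conditional probability $de^{-cy_m}$.

Apply the same proposition step by step, with $S=CI$. It gives a nonnegative random variable $X$ such that $\mathbb EX\le1+\log d$ and
$$V\succeq\tfrac12(\bar V^0+\tilde V^1)-CX\,I.$$

*Step 3: the sharp bound.* Let $\mathsf A=I+\bar V^0+\bar V^1$. On the two events of Step 2, inequality (12) gives
$$\|\delta\|_{\mathsf A}^2\le C\|\xi\|_{\mathsf A^{-1}}\|\delta\|_{\mathsf A}+C(1+X).$$
Consequently,
$$cy_m\|\delta\|_\Sigma^2\le C\big(\|\xi^0\|^2_{(I+\bar V^0)^{-1}}+\|\xi^1\|^2_{(I+\bar V^1)^{-1}}+1+X\big).$$
Orthogonality of martingale differences gives $\mathbb E[\xi^0\xi^{0\top}]\preceq\bar V^0$ and $\mathbb E[\xi^1\xi^{1\top}\mid\mathcal F]\preceq\bar V^1$. The right side therefore has expectation at most $Cd$.

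Outside these events, use (13) when it holds and the bound $CH$ otherwise. Thus
$$\mathbb E\|\delta\|_\Sigma^2\le Cd/y_m+Cde^{-cy_m}\log H+CH(HN)^{-2}.$$
The first term absorbs the last. ∎

### B.6 Proof of Theorem 3.2

For the logistic link, $\varphi(s)=1+e^s$. The optimal sale probability at $\lambda=0$ is $y/(1+y)$, where $ye^{1+y}=e^u$. It exceeds $1/5$ when $u\ge0$. Hence $B=\lceil H/10\rceil$ is scarce in all the instances below.

**Part (a).** *The instances.* Let $J=\max\{1,\lfloor(d-2)/3\rfloor\}$. Contexts are uniform on the types $(j,i)\in[J]\times\{0,1\}$, and we call $j$ the *group*. In the base instance, type $(j,i)$ has $w=(i,1)$. Denote its fluid price by $a_i$. These prices are bounded, and $a_1-a_0\ge c$ because $\partial_ua=q/v$ for this link.

Put $\eta=(JH)^{-1/2}$. For $\tau\in[0,\eta]^J$, give type $(j,i)$ the parameters
$$u=i+\tau_ja_i,\qquad v=1+\tau_j.$$
Its conversion probability at price $a_i$ does not depend on $\tau$. Writing $\mathbf e$ for coordinate vectors, this family is represented by $x=(i,\mathbf e_{(j,i)})$ and $z=(1,\mathbf e_j)$. For $J=1$, use $x=\mathbf e_i$ and $z=1$ instead. Pad with zeros to dimension $d$. The parameters form a compact convex set and have norm at most $2$ for large $H$.

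By (F2), the fluid multiplier and all fluid prices differ from their base values by $O(\eta)$. Fix an algorithm, and let $r_t(\tau)\ge0$ be its expected regret in episode $t$. For a customer of type $(j,i)$, put $X_{h,t}=1\wedge(A_{h,t}-a_i)^2$. By (5) and Lemma 3.3(c),
$$\sum_h\mathbb E_\tau X_{h,t}\le C(\log H+r_t(\tau)).\tag{14}$$
If some $\tau$ has regret above $\sqrt T\ge dHT^{1/4}$, we are done. Assume otherwise.

*Indistinguishable neighbors.* Fix a complete epoch of length $N\ge\sqrt T$. Let $I_j(\tau)$ be the expected sum of $X_{h,t}$ over customers of group $j$, from the start through the end of this epoch. By (14), $\sum_jI_j(\tau)\le CN\log H$. For every $\tau$, at least half of the groups therefore satisfy
$$I_j(\tau)\le CN\log H/J.\tag{15}$$
Set $\varepsilon^2=c_0J/(N\log H)$ for a small constant $c_0$. Since $N\ge d^2H^2$, we have $\varepsilon\le\eta/4$. Fix a pair $(\tau,j)$ satisfying (15) and $\tau_j\le\eta-\varepsilon$, and put $\tau'=\tau+\varepsilon\mathbf e_j$.

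At price $a$, the log-odds of type $(j,i)$ change by $\varepsilon(a_i-a)$. The relative entropy of its outcome is at most
$$Ce^{-a}\varepsilon^2(a-a_i)^2\le C\varepsilon^2[1\wedge(a-a_i)^2].$$
By the chain rule, (15) and Pinsker's inequality, the histories through this epoch under $\tau$ and $\tau'$ have total variation distance at most $1/4$.

*No pair of prices suits both neighbors.* Include the algorithm's random seed in the history. Before each context is drawn, the history then determines the prices $A^0,A^1$ that would be offered to the two types in group $j$.

Call the step *central* if $|A^i-a_i|\le c_1$ for both $i$, where $c_1$ is a small constant. Stock is positive on such a step. The expected number of non-central steps under $\tau$ is at most $CJI_j(\tau)\le CN\log H$. With probability at least $3/4$, at least half of the epoch's $NH$ steps are thus central.

Comparing the two types removes the opportunity cost. Writing $w^i=(u_i,v)$ for their parameters, consider
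$$\Phi(\tau_j)=v\big[\zeta_{w^1}(A^1)-\zeta_{w^0}(A^0)\big]=v(A^1-A^0)-e^{u_1-vA^1}+e^{u_0-vA^0}.$$
On a central step, with the prices held fixed, $\Phi'=a_1-a_0+O(c_1)\ge c$. Hence $|\Phi|\ge c\varepsilon$ in at least one of the models $\tau,\tau'$. In that model, whatever the opportunity cost $\lambda$, some type has $|\zeta_{w^i}(A^i)-\lambda|\ge c\varepsilon$. By (F5), its loss is at least $c\varepsilon^2$.

Let $\mathcal L_j(\tau)$ be the sum, over the epoch's in-stock steps, of
$$\frac1{2J}\sum_{i=0}^1\ell(A^i;w^i,\Delta_{h+1}(b_{h,t})),$$
evaluated in model $\tau$. This is a function of the history. By (2), the epoch's regret is $\sum_j\mathbb E_\tau\mathcal L_j(\tau)$. Whenever half of the steps are central,
$$\mathcal L_j(\tau)+\mathcal L_j(\tau')\ge cNH\varepsilon^2/J\ge cH/\log H.$$
This event has probability at least $3/4$ under $\tau$. The total variation bound therefore gives
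$$\mathbb E_\tau\mathcal L_j(\tau)+\mathbb E_{\tau'}\mathcal L_j(\tau')\ge cH/\log H.$$

*Averaging.* Choose $(\tau,j)$ uniformly. The conditions imposed on this pair hold with probability at least $1/4$, and translation by $\varepsilon\mathbf e_j$ preserves volume. The epoch's regret, averaged over $\tau$, is thus at least $cJH/\log H$. There are at least $c\log T$ complete epochs of length at least $\sqrt T$. Summing and using $J\ge cd$ proves (a).

**Part (b).** Use the two base types $w=(0,1)$ and $w=(1,1)$. In one instance, all customers have the first type. In the other, the first $\lfloor H/2\rfloor$ customers have the first type and the rest have the second. Both satisfy Assumption 2.2.

On bounded intervals of $\lambda$, the two types' sale probabilities differ by at least $c$. The fluid multipliers of the two instances therefore differ by at least $c$. By (F1), so do their fluid prices for the first type.

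The first half of the first episode has the same law in both instances. In one of them, the left side of (5) is consequently at least $cH$. By Lemma 3.3(c), that episode has regret at least $cH-C\log H$. All later episodes have nonnegative expected regret, which proves (b). ∎
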